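# OPTIMAL COMMUNICATION OVER HIERARCHICAL NETWORKS UNDER GENERALIZED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the communication complexity of convex $(H_0,H_1)$-smooth optimization over a network of hubs and clients. The known guarantee for this setting has a long first phase followed by an $O(1/K)$ phase, and it needs nearly identical client gradients. We show that the first phase can be removed. For arbitrary heterogeneity and every accuracy $\varepsilon\le\widehat H_0/H_1$, the optimal number of rounds is $\Theta(\sqrt{\widehat H_0R^2/\varepsilon})$. Here $\widehat H_0$ bounds the curvature at the minimum and $R$ is the initial distance. The upper bound uses a globally smooth convex surrogate built from the clients' sublevel sets, with unrestricted local computation. The lower bound covers all symmetry-respecting methods. A simpler method sends one clipped gradient per round after a local warm start and loses only an additive term $O(\rho\log(2\rho))$, where $\rho=\sqrt{H_1}R$. Both methods avoid, in communication, the term $\rho^{6/5}$ that deterministic centralized first-order methods must pay.

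## 1 INTRODUCTION

In a hierarchical network, $n$ hubs are joined by a backbone graph and each hub serves $m$ clients. We number the $N=nm$ clients by one index and consider

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{j=1}^N f_j(x).\tag{1}$$

Each $f_j$ is convex, and its curvature is at most $H_0+H_1(f_j-\inf f_j)$. At a minimizer of $f$ these bounds average to at most $\widehat H_0=H_0+H_1\delta$, where $\delta$ bounds the interpolation defect. Two numbers govern the problem:

$$\rho:=\sqrt{H_1}\,R,\qquad T:=\sqrt{\widehat H_0R^2/\varepsilon}.$$

Anonymous (2026, Theorem 5) solves (1) in $O(\rho^2\log^+(H_1F_0/\widehat H_0)+T^2)$ rounds. There $F_0$ is the initial gap and $R$ is the radius of the initial sublevel set. That theorem bounds the relative deviation of client gradients by $\nu\le\frac16$ and of hub gradients by $\nu_h\le\frac1{48}$. Under these conditions every hub objective already has the same minimizers as $f$. The same paper leaves open an averaged hub condition and network lower bounds.

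One can instead average gradients exactly and run the best centralized method. Its worst-case cost contains a term $\rho^{6/5}$, and this exponent is optimal for deterministic first-order methods (Lobanov, 2026). We show that this term is a cost of computation only.

**Contributions.**

1. *Acceleration without similarity.* After a communication-free warm start, $O(T+\rho\log(2\rho))$ rounds of clipped gradients suffice. Each client makes $O(T+\rho^{6/5})$ evaluations in total. With stateless clients and a fixed clipping radius, acceleration holds for all finite $\nu,\nu_h$, under the averaged hub condition (Theorem 1).
2. *No first phase.* With unrestricted local computation, $330\,T$ rounds suffice, whatever the initial gap and the number of clients (Theorem 2).
3. *Matching lower bounds.* Every hierarchy with at least two clients needs $T/28-2$ rounds. We also determine the number of backbone steps on rings, and on every graph when $H_1\delta\ge H_0$ (Theorem 3, Corollary 2).

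Table 1: Orders of magnitude for $\varepsilon\le\widehat H_0/H_1$, that is, $T\ge\rho$. Here $\ell=\log^+(H_1F_0/\widehat H_0)$.

| Result | Dissimilarity | Rounds | Evaluations per client |
|---|---|---|---|
| Anonymous (2026) | $\nu\le\frac16,\ \nu_h\le\frac1{48}$ | $T^2+\rho^2\ell$ | one per round |
| Lobanov (2026), run on $f$ | arbitrary | $T+\min\{\rho\log\frac{F_0}{\varepsilon},\rho^{6/5}\}$ | one per round |
| Theorem 1(a) | arbitrary | $T+\rho\log(2\rho)$ | $T+\rho^{6/5}$ |
| Theorem 1(b) | finite $\nu,\nu_h$ | $T+\rho\ell$ | one per round |
| Theorem 2 | arbitrary | $T$ | unrestricted |
| Theorem 3 (lower bound) | arbitrary | $T$ | unrestricted |

The logarithm $\ell$ can be of order $\rho$, as for $\cosh$. At $\varepsilon=\widehat H_0/H_1$ the first two rows are then $\rho^3$ and $\rho^{6/5}$, while the optimum is $\rho$. Once $T\ge\rho^{6/5}$, our lower bound shows that the second row is optimal too. The proofs are in the appendix.

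## 2 RELATED WORK

**Generalized smoothness and acceleration.** The function-gap class is studied by Liu et al. (2025) and Alimisis et al. (2026). Lobanov (2026) accelerates it with a two-regime weight schedule due to El Kadi & Gorbunov (2026), and our schedule has the same two regimes. He reaches the exponent $6/5$ by taking normalized steps before accelerated ones. Our warm start follows that plan, and we claim no novelty for its rate. It also uses a cutting step similar to one of Rudomanov et al. (2026). Our surrogate extends the log-sum-exp smoothing of Nesterov (2005) to a continuum of sublevel sets. It is minimized with inexact gradients, as in d'Aspremont (2008).

**Distributed methods and lower bounds.** Decentralized nonconvex analyses under $(L_0,L_1)$-smoothness include Luo et al. (2026) and Bo & Wang (2026). Khirirat et al. (2023) remove clipping bias by error feedback. Giving each component its own query point goes back at least to Lan & Zhou (2018). We use it to carry local warm starts into a common run. Our lower bound splits Nesterov's chain between two groups, following Arjevani & Shamir (2015) and Scaman et al. (2017). Rudomanov et al. (2026) use paired exponential chains to show that the defect enters the oracle complexity of finite sums, up to logarithms. We use this idea for communication. Expanders force a factor $\log n$ in the nonuniform strongly convex setting (Kovalev et al., 2026; Yarmoshik & Klimenko, 2026), and the same effect appears here.

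## 3 PROBLEM SETUP AND STRUCTURAL RESULTS

**Notation.** We take $x^0=0$ and write $F=f-f^\star$, $F_0=F(0)$ and $\operatorname{avg}_j=\frac1N\sum_j$. The ball of radius $R$ about $0$ is $\mathcal B$, and $\Pi$ is the projection onto it. Clipping is $\mathrm{clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$.

In a *round*, hubs write to their clients, clients reply, and hubs then communicate among themselves. In a *backbone step*, each hub exchanges messages with its neighbors. The backbone has diameter $D$. It carries a symmetric doubly stochastic matrix $W$ whose nontrivial eigenvalues have modulus at most $\lambda<1$.

**Proposition 1** (exact averaging). *All hubs can learn the exact average of their messages in $2D$ backbone steps, and $D\le\lceil\log(4n)/\sqrt{2(1-\lambda)}\rceil$.*

This is classical (Chung et al., 1994; Scaman et al., 2017). We use exact averaging unless stated otherwise. A round then needs no more backbone steps than the two FASTMIX calls in a round of Anonymous (2026).

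### 3.1 ASSUMPTIONS

Let $\phi_j:=f_j-\inf f_j$.

**Assumption 1** (convex $(H_0,H_1)$-smooth clients). Each $f_j$ is convex, differentiable and bounded below. Whenever $\|y-x\|\le1/\sqrt{H_1}$,

$$\|\nabla f_j(y)-\nabla f_j(x)\|\le(H_0+H_1\phi_j(x))\|y-x\|.$$

The function $f$ has a minimizer $x^\star\in\mathcal B$, and $\operatorname{avg}_j\phi_j(x^\star)\le\delta$.

Throughout, $H_1>0$, $\widehat H_0>0$ and $R\ge1/\sqrt{H_1}$, as in the theorem we improve. The numbers $H_0,H_1,\delta,R$ are known. In Theorems 1(a) and 2 each client can also evaluate $\phi_j$. A known lower bound may replace $\inf f_j$ if $\delta$ is enlarged accordingly.

**Assumption 2** (growth; used only in Theorem 1(b)). For all $x$, $\operatorname{avg}_j\|\nabla f_j(x)\|^2\le B^2\|\nabla f(x)\|^2$.

By the variance decomposition, the dissimilarity conditions of Anonymous (2026) imply Assumption 2 with $B^2=(1+\nu^2)(1+\nu_h^2)$. This holds for all $\nu,\nu_h$, and the hub condition is needed only in mean square.

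### 3.2 NORMALIZATION

Replacing $f_j(x)$ by $(H_1/\widehat H_0)f_j(x/\sqrt{H_1})$ makes $H_1=\widehat H_0=1$ and preserves $\rho$ and $T$. In these *normalized units*, $R=\rho$ and $T=R/\sqrt\varepsilon$. Put $\psi_j:=\phi_j+\widehat H_0/H_1$.

**Lemma 1** (shifted gaps). *In normalized units, $\psi_j\ge1$ and $P^\star:=\operatorname{avg}_j\psi_j(x^\star)\le2$. For $\|h\|\le1$,*

$$\psi_j(x+h)\le\psi_j(x)+\langle\nabla f_j(x),h\rangle+\tfrac12\psi_j(x)\|h\|^2.\tag{2}$$

*For all $x$ and $h$,*

$$\|\nabla f_j(x)\|\le\tfrac32\psi_j(x),\qquad\psi_j(x+h)\le e^{3\|h\|/2}\psi_j(x).\tag{3}$$

## 4 CLIPPED GRADIENTS: ACCELERATION FROM LOCAL STARTS

A client can leave its own high-curvature region without communicating.

**Lemma 2** (local start). *With $O(\rho^{6/5})$ evaluations of $(\phi_j,\nabla f_j)$, client $j$ finds $c_j\in\mathcal B$ with $\psi_j(c_j)\le2\min_{\mathcal B}\psi_j$.*

The points $c_j$ may be far apart, and their mean may have a huge gap. Algorithm 1 therefore never averages them. Each client keeps $c_j$ as a private offset that shrinks along the run.

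**Algorithm 1** ACCCLIP

> **input:** starts $c_j$, radius $R$, level $\Delta_0>0$, clipping radii $\tau_k$, accuracy $\varepsilon$
>
> Set $x^0=z^0=0$. For $k=0,1,\dots$, while $\Delta_k>\varepsilon/3$:
>
> 1. Set $L_k=2\widehat H_0+H_1\Delta_k$, $\ \theta_k=\frac1{10R}\sqrt{\Delta_k/L_k}$, $\ \Delta_{k+1}=(1-\theta_k)\Delta_k$, $\ \alpha_k=\theta_kR^2/\Delta_{k+1}$.
> 2. Hubs broadcast $y^k=(1-\theta_k)x^k+\theta_kz^k$.
> 3. Client $j$ sends $\mathrm{clip}_{\tau_k}\big(\nabla f_j(y^k+\frac{\Delta_{k+1}}{\Delta_0}c_j)\big)$. Hubs compute the average $d^k$.
> 4. Set $z^{k+1}=z^k-\alpha_kd^k$ and $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$.
>
> **return** the last iterate $x^K$

**Theorem 1** (ACCCLIP). *Let Assumption 1 hold and $\varepsilon\le\widehat H_0/H_1$. In both cases below, $F(x^K)\le\varepsilon$.*

*(a) Take $c_j$ from Lemma 2, $\Delta_0=8\rho\widehat H_0/H_1$ and $\tau_k\ge3NL_k/\sqrt{H_1}$. Then*

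$$K\le18\rho\log(8\rho)+63\,T+2.$$

*(b) Let Assumption 2 hold. Take $c_j=0$, $\Delta_0=4F_0>0$ and $\tau_k\ge15B^2L_k/\sqrt{H_1}$. Then*

$$K\le18\rho\log^+\frac{4H_1F_0}{\widehat H_0}+63\,T+2.$$

Part (b) uses exactly the client protocol of Anonymous (2026). It admits the fixed radius $60B^2M/\sqrt{H_1}$, where $M=\widehat H_0+H_1F_0$. For bounded $B$ this has the order of the largest radius in their Theorem 4. It exceeds the radius in their Theorem 5.

In part (a) the radius is a bound that hubs can enforce, and it never alters an honest message. The factor $N$ is needed for plain averaging. Suppose two clients hold $\frac{N\delta}2e^{\pm\sqrt{H_1}x/3}$ and the others hold zero. Any radius below $N\delta\sqrt{H_1}/6$ then makes the clipped average vanish on an interval.

*Remark 1* (gossip). Theorem 1 also holds without exact averaging. Hubs may run Chebyshev gossip and then, for $D$ steps, adopt the lexicographically largest vector in their closed neighborhood. A round takes $O\big(\log\frac{2nK\widehat H_0}{H_1\varepsilon}/\sqrt{1-\lambda}\big)$ backbone steps.

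## 5 REMOVING THE FIRST PHASE: A SMOOTH SURROGATE

We use normalized units for the construction. We seek a convex function with an absolute smoothness constant whose small values certify $F=O(1)$. If each client knew its level $\psi_j(x^\star)$, it could report its distance to that sublevel set. These levels are unknown and range from $1$ to about $N$, so we integrate over all of them.

For $t\ge0$ define

$$a_j(x,t):=\sup_{y}\frac{\psi_j(y)+\langle\nabla f_j(y),x-y\rangle-t}{1+\|\nabla f_j(y)\|},\qquad b_j(x,t):=\min_u\Big\{a_j(u,t)+\tfrac52\|x-u\|^2\Big\}.$$

The function $a_j$ acts as a signed distance to $\{\psi_j\le t\}$, and $b_j$ is its Moreau envelope. With $\sigma(u):=(1+e^{-5u})^{-1}$, put

$$G_j(x,r):=\int_0^\infty\sigma\big(b_j(x,t)-r\big)\,dt,\qquad G:=\operatorname{avg}_jG_j,\qquad v:=\frac{\nabla_xG}{-\partial_rG}.\tag{4}$$

**Proposition 2** (smooth surrogate). *The equation $G(x,\Psi(x))=4$ defines a convex differentiable function $\Psi$ on $\mathbb R^d$, and:*

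*(i) $\|\nabla\Psi\|\le1$, $\nabla\Psi$ is $15$-Lipschitz, and $\|v(x,r)-\nabla\Psi(x)\|\le5|r-\Psi(x)|$;*

*(ii) $\Psi(x^\star)\le0$;*

*(iii) if $\Psi(x)\le\frac1{10}$, then $F(x)\le15$.*

No constant depends on $N$, $R$ or $F_0$. Hence $O(R)$ accelerated steps on $\Psi$ reach a point of bounded gap.

**Algorithm 2** LEVELACC (normalized units)

> Set $x^0=z^0=0$, $J=\lceil25R\rceil$ and $\theta_0=1$. Define $\theta_{k+1}>0$ by $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$. For $k=0,\dots,J-1$:
>
> 1. Hubs broadcast $y=(1-\theta_k)x^k+\theta_kz^k$. Clients send $G_j(y,r)$ for $r=i/(200R)$, $0\le i\le\lceil400R^2\rceil$.
> 2. If $G(y,0)\le4$, leave the loop with $\hat x=y$. Otherwise hubs broadcast the least grid point $r$ with $G(y,r)\le4$.
> 3. Clients send $\nabla_xG_j(y,r)$ and $\partial_rG_j(y,r)$.
> 4. Set $z^{k+1}=\Pi\big(z^k-v(y,r)/(15\theta_k)\big)$ and $x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}$.
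>
> If the loop runs to its end, set $\hat x=x^J$.
>
> **return** the output of Algorithm 1 with origin $\hat x$, radius $2R$, $c_j=0$, $\Delta_0=60$ and $\tau_k=3NL_k$

**Theorem 2** (no first phase). *Let Assumption 1 hold and $\varepsilon\le\widehat H_0/H_1$. Algorithm 2 returns a point with $F\le\varepsilon$ after at most*

$$330\sqrt{\frac{\widehat H_0R^2}{\varepsilon}}$$

*rounds of $2D$ backbone steps each. Every message contains at most one vector in $\mathbb R^d$ and $O(\rho^2)$ scalars.*

This is the rate of Nesterov's method on a globally $\widehat H_0$-smooth function, although the curvature at $x^0$ may be $e^{\Omega(\rho)}$ times larger.

**Corollary 1** (strong convexity). *If $f$ is also $\mu$-strongly convex, then*

$$O\Big(\rho+\sqrt{\widehat H_0/\mu}\,\log\frac{2\widehat H_0}{H_1\varepsilon}\Big)$$

*rounds suffice. Using only Lemma 2 and Algorithm 1, the same holds with $\rho\log(8\rho)$ in place of $\rho$.*

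## 6 LOWER BOUNDS

A lower bound must restrict the methods, since a client could otherwise transmit its whole function. We assign the zero function to every hub. Initially every node holds only the vector $0$.

**Definition 1.** A method is *symmetry-respecting* if the following holds for every node and every linear subspace $E$. If the node's function is invariant under reflection in $E$, and all vectors it holds lie in $E$, then every vector it computes lies in $E$.

Local work, message length and the exchange of scalars are unlimited. The class allows linear combinations, gradients, clipping and exact proximal steps. It contains the method of Anonymous (2026) with exact gradients. It also contains both of ours, because $G_j$ inherits the orthogonal symmetries of $f_j$.

**Theorem 3** (lower bound). *Let $U,V$ be disjoint sets of $s$ clients each, whose hubs are at backbone distance at least $D_{UV}\ge0$. Put*

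$$H:=\max\{sH_0/N,\ H_1\delta\},\qquad p:=\Big\lfloor\tfrac1{14}\sqrt{HR^2/\varepsilon}\Big\rfloor.$$

*If $\varepsilon\le4H/H_1$ and $p\ge1$, there is an instance of Assumption 1 in dimension $p+1$ with the following property. Every symmetry-respecting method needs at least $p-1$ rounds and $(p-1)D_{UV}$ backbone steps to reach $F\le\varepsilon$.*

**Corollary 2** (optimal complexity). *Let $N\ge2$ and $\varepsilon\le\widehat H_0/H_1$. Among symmetry-respecting methods:*

*(a) the optimal worst-case number of rounds lies between $T/28-2$ and $330\,T$;*

*(b) for $T\ge112$, the optimal number of backbone steps is $\Theta(DT)$ on rings, and on every connected backbone if $H_1\delta\ge H_0$.*

On bounded-degree expanders, $D\asymp\log n$ and $1-\lambda\asymp1$. For heterogeneous clients, the factor $\log n$ in the backbone cost therefore cannot be removed.

**Limitations.** The results assume convexity, exact oracles and full participation, and we make no privacy claim. Theorem 2 concerns communication only. Its first stage does not send clipped gradients, and we give no efficient way to evaluate (4). It remains open whether $O(T)$ rounds and $O(T+\rho^{6/5})$ evaluations can be achieved together when $T\ll\rho\log\rho$.

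## A PRELIMINARIES AND STRUCTURAL RESULTS

Appendices A–C use normalized units. Two standard inequalities recur. If $h$ is convex and $y=(1-\theta)x+\theta z$ with $\theta\in[0,1]$, then for every $u$,

$$h(y)\le(1-\theta)h(x)+\theta h(u)+\theta\langle\nabla h(y),z-u\rangle.\tag{5}$$

If $z^+=\Pi(z-\eta g)$ with $\eta>0$, then for every $u\in\mathcal B$,

$$2\eta\langle g,z^+-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2.\tag{6}$$

### A.1 PROOF OF PROPOSITION 1

Sum the messages up a breadth-first tree and send the result back down. This takes at most $2D$ steps.

Chebyshev gossip with $k$ steps applies a polynomial $q(W)$ of degree $k$ with

$$\|q(W)-\mathbf 1\mathbf 1^\top/n\|_2\le2e^{-k\sqrt{2(1-\lambda)}}$$

(Anonymous, 2026, Lemma 6). For $k=\lceil\log(4n)/\sqrt{2(1-\lambda)}\rceil$ this is at most $1/(2n)$. All entries of $q(W)$ are then positive, so $D\le k$. □

### A.2 PROOF OF LEMMA 1

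Since $H_0+\delta=1$, we have $H_0+\phi_j\le\psi_j$ and $P^\star\le2$. Integrating Assumption 1 along a segment gives (2). Take $h$ to be the unit vector opposite to the gradient. Then (2) gives $0\le\frac32\psi_j(x)-\|\nabla f_j(x)\|$. So $\log\psi_j$ is $\frac32$-Lipschitz, which proves (3). □

## B PROOFS FOR THE CLIPPED METHOD

### B.1 PROOF OF LEMMA 2

Drop the index $j$, and let $u$ minimize $\psi$ on $\mathcal B$. If a gradient vanishes at an iterate, return that iterate.

*Step 1: normalized steps* (cf. Nesterov, 2018, §3.2). Let $J=\lceil R^{6/5}\rceil$ and $\eta=R/\sqrt J\le R^{2/5}$. From $w^0=0$, run $w^{k+1}=\Pi(w^k-\eta e^k)$, where $e^k$ is the unit gradient at $w^k$. Telescoping $\|w^k-u\|^2$ gives $\sum_{k<J}\langle e^k,w^k-u\rangle\le J\eta$. So some $k$ has $\langle e^k,u+\eta e^k-w^k\rangle\ge0$. By convexity and (3),

$$\psi(w^k)\le\psi(u+\eta e^k)\le e^{3\eta/2}\psi(u).$$

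Let $x$ be the best of these iterates.

*Step 2: accelerated steps.* Let $z=0$ and $\theta=R^{-4/5}\le1$. One iteration computes

$$y=(1-\theta)x+\theta z,\quad P=\psi(x),\quad Q=\psi(y),\quad g=\nabla\psi(y),\quad z^+=\Pi\Big(z-\frac{g}{5\theta\max\{2P,Q\}}\Big).$$

It sets $x^+=(1-\theta)x+\theta z^+$ if $Q\le2P$, and $x^+=x$ otherwise. We claim that

$$\Lambda:=\log(\psi(x)/\psi(u))+5\theta^2\|z-u\|^2$$

drops by at least $\theta/2$ whenever $P>2\psi(u)$. Write $\omega=\|z-u\|^2-\|z^+-u\|^2$.

Suppose $Q\le2P$. Then $\|x^+-y\|\le0.3$ by (3). Inequalities (2), (5) and (6) give

$$\psi(x^+)\le(1-\theta)P+\theta\psi(u)+5P\theta^2\omega\le P\big(1-\theta/2+5\theta^2\omega\big).$$

Taking logarithms proves the claim in this case.

Suppose $Q>2P$. Then (5) gives $\theta\langle g,z-u\rangle\ge Q-P\ge Q/2$. Since $\Pi$ is non-expansive and $\|g\|\le\frac32Q$,

$$5\theta^2\omega\ge\frac{2\theta\langle g,z-u\rangle}{Q}-\frac{\|g\|^2}{5Q^2}\ge1-\frac9{20}\ge\frac\theta2.$$

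*Step 3: conclusion.* Initially $\Lambda\le\frac{13}2R^{2/5}$, and always $\Lambda\ge0$. So within $\lfloor13R^{6/5}\rfloor+1$ iterations some $x$ has $\psi(x)\le2\psi(u)$. Return the best one. □

### B.2 ONE RUN OF ALGORITHM 1

The next lemma covers every use of Algorithm 1. It allows any $R>0$ with $R\ge\|x^\star\|$. It also allows an error $e^k$, common to all hubs, to be added to $d^k$.

**Lemma 3** (one run). *Let $\varepsilon\le1$, $\theta_0\le\frac1{10}$, $c:=\max_j\|c_j\|\le R$ and*

$$\Delta_0\ge\max\big\{4(\operatorname{avg}_j\psi_j(c_j)-P^\star),\ 3c\big\}.$$

*Let $\alpha_k\|e^k\|\le R/(10K)$. Assume either (a) $\tau_k\ge3NL_k$, or (b) Assumption 2, $c=0$ and $\tau_k\ge15B^2L_k$. Then*

$$F(x^K)\le\varepsilon,\qquad K\le18R\log^+\Delta_0+63R/\sqrt\varepsilon+2.$$

*Proof. Idea.* The vector $z-u$ in (5) is the same for all clients. The accelerated potential therefore tolerates different query points. It also bounds the average gap, and hence the average curvature.

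*Notation.* Put

$$x_j^k=x^k+\frac{\Delta_k}{\Delta_0}c_j,\qquad P_k=\operatorname{avg}_j\psi_j(x_j^k),\qquad\mathcal E_k=\frac{R^2}{\Delta_k}(P_k-P^\star)+\frac12\|z^k-x^\star\|^2.$$

Client $j$ queries $y_j=(1-\theta_k)x_j^k+\theta_kz^k$, and $x_j^{k+1}=(1-\theta_k)x_j^k+\theta_kz^{k+1}$. Here $L_k=2+\Delta_k$, so $\theta_k$ decreases and $\theta_k\le\min\{\frac1{10},\frac1{10R}\}$.

We have $\mathcal E_0\le\frac34R^2$. We prove by induction that $\mathcal E_{k+1}\le\mathcal E_k+R^2/(4K)$ for $k<K$. In doing so we may assume $\mathcal E_l\le R^2$ for all $l\le k$.

*Step 1: locality.* Convexity at $x^\star$, the identity $\operatorname{avg}_j\nabla f_j(x^\star)=0$ and (3) give

$$P_l\ge P^\star-\tfrac32P^\star c\,\Delta_l/\Delta_0\ge P^\star-\Delta_l.$$

Together with $\mathcal E_l\le R^2$, this yields

$$P_l\le P^\star+\Delta_l\le L_l,\qquad\|z^l-x^\star\|\le2R.\tag{7}$$

Each $x_j^k$ is a convex combination of $c_j,z^1,\dots,z^k$, so it is within $2R$ of $x^\star$. Hence $\|y_j-x_j^k\|\le4R\theta_k\le0.4$. By (3),

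$$Q:=\operatorname{avg}_j\psi_j(y_j)\le2L_k,\qquad\operatorname{avg}_j\|\nabla f_j(y_j)\|\le3L_k.\tag{8}$$

*Step 2: one round.* Drop the index $k$. Let $g=\operatorname{avg}_j\nabla f_j(y_j)$, and write the applied direction as $d=g+w$. Then $w=\xi+e$, where $\xi$ is the clipping bias.

We have $x_j^+=y_j-\gamma d$ with $\gamma=\theta\alpha=[100L(1-\theta)]^{-1}\le1/(90L)$. By (8), $\gamma\|d\|\le\frac1{30}+\frac1{100}<1$. So (2) and (5) give

$$P_{k+1}-P^\star\le(1-\theta)(P_k-P^\star)+\theta\langle g,z-x^\star\rangle-\gamma\langle g,d\rangle+\tfrac\gamma{90}\|d\|^2.$$

Multiply by $R^2/\Delta_{k+1}=\alpha/\theta$ and add the expansion of $\frac12\|z-\alpha d-x^\star\|^2$:

$$\mathcal E_{k+1}-\mathcal E_k\le-\alpha\langle w,z-x^\star\rangle+\alpha^2\Big(\tfrac{46}{90}\|d\|^2-\langle g,d\rangle\Big).$$

The bracket equals $\frac1{90}(-44\|g\|^2+2\langle g,w\rangle+46\|w\|^2)$, which is at most $\|w\|^2-\frac25\|g\|^2$. By (7),

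$$\mathcal E_{k+1}-\mathcal E_k\le\Big[2R\alpha\|\xi\|+2\alpha^2\|\xi\|^2-\tfrac25\alpha^2\|g\|^2\Big]+\Big[2R\alpha\|e\|+2\alpha^2\|e\|^2\Big].$$

The second bracket is at most $R^2/(4K)$.

*Step 3: clipping bias.* It remains to show that the first bracket is nonpositive. In case (a), (8) shows that no gradient is clipped, so $\xi=0$. In case (b), all $y_j$ coincide. Using $(t-\tau)_+\le t^2/(4\tau)$ and $\|g\|\le3L$,

$$\|\xi\|\le\frac{B^2\|g\|^2}{4\tau}\le\frac{\|g\|^2}{60L}\le\frac{\|g\|}{20}.$$

Also $\alpha\ge R/(10\sqrt{L\Delta})\ge R/(10L)$. So the first bracket is at most $(\frac13+\frac1{200}-\frac25)\alpha^2\|g\|^2\le0$. This closes the induction, and (7) holds for $l=K$ as well.

*Step 4: output.* We have $\|x^K-x_j^K\|\le\Delta_K/3$, $\Delta_K\le\frac13$ and $P_K\le3$. By (3) and (7),

$$F(x^K)\le e^{\Delta_K/2}P_K-P^\star\le\Delta_K+3(e^{\Delta_K/2}-1)\le3\Delta_K\le\varepsilon.$$

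*Step 5: number of rounds.* While $\Delta_k\ge1$, we have $\theta_k\ge1/(18R)$. So $\Delta_k\le1$ after $\lceil18R\log^+\Delta_0\rceil$ rounds. From then on $\theta_k\ge\sqrt{\Delta_k}/(18R)$, and

$$\Delta_{k+1}^{-1/2}\ge\Delta_k^{-1/2}(1+\theta_k/2)\ge\Delta_k^{-1/2}+\frac1{36R}.$$

Another $\lceil36R\sqrt{3/\varepsilon}\rceil$ rounds give $\Delta_k\le\varepsilon/3$. □

### B.3 PROOFS OF THEOREM 1 AND REMARK 1

Since $R\ge1$, we have $\theta_0\le\frac1{10}$. In part (a), $\operatorname{avg}_j\psi_j(c_j)-P^\star\le P^\star\le2$, so $\Delta_0=8R$ is admissible. In part (b) this difference equals $F_0$. Lemma 3 with $e^k=0$ proves both parts.

For the remark, let gossip contract disagreement by a factor $\vartheta$. By (8), the matrix of hub averages has Frobenius norm at most $3nL_k$. After gossip every hub is within $3nL_k\vartheta$ of the mean. The next $D$ steps give all hubs the same one of these vectors.

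For $k<K$ we have $\theta_k\ge\sqrt{\varepsilon/3}/(18R)$ and $\alpha_kL_k\le1/(90\theta_k)$. Hence $\alpha_k\|e^k\|\le1.1\,n\vartheta R/\sqrt\varepsilon$. The choice $\vartheta=\sqrt\varepsilon/(11nK)$ satisfies Lemma 3, and the bound in Appendix A.1 gives the number of steps. □

## C PROOFS FOR THE SURROGATE METHOD

### C.1 PROOF OF PROPOSITION 2

*Idea.* We read the integral in (4) in two ways. As an average of shifted level functions, it is convex. As a mixture over $(j,t)$, it has weights that vary slowly, which gives smoothness.

*Step 1: signed distances.* The numerator in $a_j$ is at most $\psi_j(x)-t$ and the denominator is at least $1$, so $a_j$ is finite. It is a supremum of affine functions of $(x,t)$. It is therefore jointly convex, and it is nonincreasing in $t$ and $1$-Lipschitz in $x$.

The envelope $b_j$ inherits these three properties. Moreover $a_j-\frac1{10}\le b_j\le a_j$, and $\nabla_xb_j$ is $5$-Lipschitz in $x$.

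Taking $y=x$ and using $1+\|\nabla f_j(x)\|\le\frac52\psi_j(x)$ gives

$$b_j(x,t)\ge\tfrac15-\tfrac1{10}=\tfrac1{10}\qquad\text{for }t\le\psi_j(x)/2.\tag{9}$$

Now let $t=e^{5h/2}\psi_j(x)$ with $h\ge0$. Given $y$, let $e$ be a unit vector along $\nabla f_j(y)$, arbitrary if this gradient vanishes. Convexity, (3) and $\psi_j\ge1$ give

$$\psi_j(y)+\langle\nabla f_j(y),x-y\rangle+h(1+\|\nabla f_j(y)\|)\le\psi_j(x+he)+h\le e^{3h/2}\psi_j(x)+h\le t.$$

Hence $b_j(x,t)\le a_j(x,t)\le-h$. Since $\sigma(u)\le e^{5u}$,

$$\sigma(b_j(x,t)-r)\le e^{-5r}\psi_j(x)^2/t^2\qquad\text{for }t\ge\psi_j(x).\tag{10}$$

*Step 2: $\Psi$ is well defined.* We have $0<\sigma<1$ and $0<\sigma'\le5\sigma$. With (10), this gives locally uniform integrable majorants for the integrand and its derivatives. So $G$ is finite and $C^1$, and $\partial_rG<0$.

By monotone and dominated convergence, $G(x,r)$ tends to $\infty$ as $r\to-\infty$ and to $0$ as $r\to\infty$. Thus $\Psi(x)$ exists and is unique. By the implicit function theorem, $\nabla\Psi(x)=v(x,\Psi(x))$.

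*Step 3: convexity.* Let $t_j(x,r):=\inf\{t\ge0:b_j(x,t)\le r\}$. It is finite by Step 1. It is jointly convex, because the set $\{(x,r,t):t\ge0,\ b_j(x,t)\le r\}$ is convex. Monotonicity in $t$ gives

$$t_j(x,r)=\int_0^\infty\mathbf 1\{b_j(x,t)>r\}\,dt.$$

Let $\zeta$ be a random variable with distribution function $\sigma$. By Tonelli's theorem, $G_j(x,r)=\mathbb E\,t_j(x,r+\zeta)$. So $G$ is jointly convex. The epigraph of $\Psi$ is $\{G\le4\}$, so $\Psi$ is convex.

*Step 4: smoothness.* Let $\pi_{x,r}$ be the probability measure on pairs $(j,t)$ with density proportional to $\sigma'(b_j(x,t)-r)$. Then

$$v(x,r)=\mathbb E_{\pi_{x,r}}\nabla_xb_j(x,t).$$

So $\|v\|\le1$, and $\Psi$ is $1$-Lipschitz.

Now pass from $(x,r)$ to $(x',r')$. Each vector $\nabla_xb_j$ changes by at most $5\|x-x'\|$. Since $|(\log\sigma')'|\le5$, the unnormalized density is multiplied by $e^\omega$, where

$$|\omega(j,t)|\le h:=5(\|x-x'\|+|r-r'|).$$

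For $u\in[0,1]$ let $\pi_u\propto e^{u\omega}\pi_{x,r}$. For any function $X$ with $|X|\le1$,

$$\Big|\frac d{du}\mathbb E_{\pi_u}X\Big|=|\mathrm{Cov}_{\pi_u}(X,\omega)|\le h.$$

Applying this in every unit direction, the change of measure moves the mean by at most $h$. Therefore

$$\|v(x,r)-v(x',r')\|\le10\|x-x'\|+5|r-r'|.$$

Since $\Psi$ is $1$-Lipschitz, this proves (i).

*Step 5: values.* Split the integral at $t=\psi_j(x)$. By (10), $G_j(x,0)\le2\psi_j(x)$. So $G(x^\star,0)\le2P^\star\le4$, which is (ii).

By (9) and $\sigma(0)=\frac12$, we have $G_j(x,\frac1{10})\ge\psi_j(x)/4$. If $\Psi(x)\le\frac1{10}$, then $G(x,\frac1{10})\le4$, so $\operatorname{avg}_j\psi_j(x)\le16$. Since $P^\star\ge1$, this is (iii). □

### C.2 PROOF OF THEOREM 2

*Step 1: gradient accuracy.* All points of the loop lie in $\mathcal B$. If the loop stops early, then $\Psi(\hat x)\le0$. At any iteration where it does not stop, $0<\Psi(y)\le2R$ by Proposition 2(i)–(ii). So the grid point $r$ exists, and $|r-\Psi(y)|\le1/(200R)$. Hence $\|v(y,r)-\nabla\Psi(y)\|\le1/(40R)$.

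*Step 2: descent.* Smoothness of $\Psi$ and (5) give

$$\Psi(x^{k+1})\le(1-\theta_k)\Psi(x^k)+\theta_k\Psi(x^\star)+\theta_k\langle\nabla\Psi(y),z^{k+1}-x^\star\rangle+\tfrac{15}2\theta_k^2\|z^{k+1}-z^k\|^2.$$

Replacing $\nabla\Psi(y)$ by $v(y,r)$ costs at most $\theta_k/20$. Put $u_k=\Psi(x^k)-\Psi(x^\star)-\frac1{20}$. By (6),

$$u_{k+1}\le(1-\theta_k)u_k+\tfrac{15}2\theta_k^2\big(\|z^k-x^\star\|^2-\|z^{k+1}-x^\star\|^2\big).$$

Divide by $\theta_k^2$ and sum, using $\theta_0=1$ and $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$. Since $\theta_k\le2/(k+2)$,

$$u_J\le30R^2/J^2\le0.048.$$

In either case $\Psi(\hat x)\le\frac1{10}$, so $F(\hat x)\le15$.

*Step 3: conclusion.* We have $\|\hat x-x^\star\|\le2R$, so Lemma 3(a) applies to the final call. The loop uses $2J\le52R$ rounds. Since $R\ge1\ge\varepsilon$, the total is at most

$$52R+36R\log60+126R/\sqrt\varepsilon+2\le330R/\sqrt\varepsilon.\qquad\square$$

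### C.3 PROOF OF COROLLARY 1

First reach $F\le1$ by Theorem 2 or Theorem 1(a). Averaging Assumption 1 at $x^\star$ shows that $\mu\le1$.

From a point with $F\le\eta\le1$, restart Algorithm 1 with radius $R'=\sqrt{2\eta/\mu}$, $c_j=0$, $\Delta_0=4\eta$, $\tau_k=3NL_k$ and accuracy $\eta/2$. Strong convexity makes $R'$ a valid radius. Also $\Delta_0\le2R'^2\le R'^2L_0$, so $\theta_0\le\frac1{10}$. By Lemma 3(a), the bound on the gap halves in $O(\mu^{-1/2})$ rounds. Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 PROOF OF THEOREM 3

We return to the original units.

*Step 1: the chain.* Write points as $(w,x_1,\dots,x_p)$. Let $\chi_1=x_1-R/\sqrt p$, and let $\chi_k=x_k-x_{k-1}$ for $k\ge2$. Put

$$q_+=\sum_{k\text{ odd}}\chi_k^2,\qquad q_-=\sum_{k\text{ even}}\chi_k^2,\qquad E_k=\{x_{k+1}=\dots=x_p=0\}.$$

Each $q_\pm$ is the squared norm of an affine map whose linear part has norm at most $\sqrt2$. Both vanish at $x^\star=(0,R/\sqrt p,\dots,R/\sqrt p)$, which has norm $R$. On $E_{p-1}$ we have $\sum_k\chi_k=-R/\sqrt p$, so Cauchy–Schwarz gives

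$$q_++q_-\ge R^2/p^2.\tag{11}$$

Clients in $U$ receive a function $f_+$, clients in $V$ receive $f_-$, and all others receive zero.

*Step 2: the case $H=sH_0/N$.* Let $f_\pm=H_0q_\pm/4$. These functions are convex and $H_0$-smooth, with defect zero. By (11), $F\ge HR^2/(4p^2)>\varepsilon$ on $E_{p-1}$.

*Step 3: the case $H=H_1\delta$.* Let

$$f_\pm=\frac{N\delta}{2s}e^{h_\pm},\qquad h_\pm=\sqrt{1+H_1q_\pm/9}-1\pm\frac{\sqrt{H_1}}3w.$$

The functions $h_\pm$ are convex, with $\|\nabla h_\pm\|^2\le H_1/3$ and $\|\nabla^2h_\pm\|\le2H_1/9$. So $f_\pm$ is convex, $\inf f_\pm=0$ and $\|\nabla^2f_\pm\|\le\frac59H_1f_\pm$. Over distance $1/\sqrt{H_1}$, the value of $f_\pm$ grows by a factor at most $e^{1/\sqrt3}<\frac95$. This gives the gradient bound of Assumption 1 for every $H_0\ge0$.

By the AM–GM inequality, $f\ge\delta e^{(h_++h_-)/2}\ge\delta$, with equality at $x^\star$. So $x^\star$ is a minimizer and the defect is $\delta$. The map $u\mapsto\sqrt{1+u}-1$ is subadditive. By (11) and the choice of $p$, on $E_{p-1}$,

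$$F\ge\frac\delta2\Big(\sqrt{1+\frac{H_1R^2}{9p^2}}-1\Big)>\frac\delta2\Big(\sqrt{1+\frac{20\varepsilon}\delta}-1\Big)\ge\varepsilon.$$

The last step uses $\varepsilon\le4\delta$.

*Step 4: propagation.* Reflection in $E_k$ preserves $w$ and every $\chi_l^2$ with $l\ne k+1$. Let $O_k$ be the group whose function contains $\chi_{k+1}$. It is $U$ for even $k$ and $V$ for odd $k$. By Definition 1, a node outside $O_k$ can compute a vector outside $E_k$ only after receiving one.

The first vector outside $E_{k+1}$ is thus computed by a client in $O_{k+1}$. This vector also lies outside $E_k$, and the client is not in $O_k$. So a chain of messages outside $E_k$ must already have led to it from a client in $O_k$. That chain starts no earlier than the first vector outside $E_k$. It takes at least one round and at least $D_{UV}$ backbone steps.

Summing over $k=0,\dots,p-2$, leaving $E_{p-1}$ takes at least $p-1$ rounds and $(p-1)D_{UV}$ backbone steps. By Steps 2 and 3, no point of $E_{p-1}$ has $F\le\varepsilon$. □

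### D.2 PROOF OF COROLLARY 2

The upper bounds are Theorem 2. In each choice below $H\ge\widehat H_0/4$. Hence $\varepsilon\le4H/H_1$ and $p-1\ge T/28-2$, which is at least $T/56$ for $T\ge112$.

For (a), take any two disjoint groups of size $\lfloor N/2\rfloor\ge N/3$. On a ring, take the clients of two opposite arcs of $\lceil n/3\rceil$ hubs. These arcs are at distance $\Omega(n)=\Omega(D)$. If $H_1\delta\ge H_0$, take one client at each of two hubs at distance $D$. □
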